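\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The Randomized Query Complexity of Approximating\\ a Random Walk Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much of a graph a local algorithm must read in order to
approximate a random walk from a given vertex. The task is to find the
distribution of the lazy walk after $t$ steps in an undirected, unweighted
graph, with error at every vertex at most $\epsilon$ times its degree. This is
the primitive behind the clustering algorithm \texttt{Nibble} of Spielman and
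Teng, who carry it out with $O(t^2/\epsilon)$ work.

For small $\epsilon$ and $\ln^3(1/\epsilon)\le t\le 1/\epsilon$, we prove that
the randomized query complexity of this task is
\[
\Theta\left(\frac1\epsilon\sqrt{\ln t\cdot\ln\frac{2\ln(1/\epsilon)}{\ln t}}\right).
\]
The lower bound holds in simple graphs and for the single step $t$, whose
approximation can be written down with $O(1/\epsilon)$ entries. The matching
algorithm approximates all steps up to $t$ at once. Thus, throughout this range,
the walk is strictly harder to approximate than personalized PageRank. The gap
grows from $\log\log(1/\epsilon)$ for walks of polylogarithmic length to
$\sqrt{\log(1/\epsilon)}$ for walks of polynomial length.
\end{abstract}

\section{Introduction}

Suppose that we stand at a vertex of a graph too large to read, and want to know
where a random walk from that vertex will be after $t$ steps. How much of the
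graph must we look at? The vertices whose probability is at least $\epsilon$
times their degree have total degree at most $1/\epsilon$. One might hope to find
them, and their probabilities, with $O(1/\epsilon)$ queries.

In Section~\ref{sec:lower} we construct graphs in which no local algorithm can do
this, even with randomness and unlimited computation. The algorithm of
Section~\ref{sec:upper} shows that these graphs are the hardest possible, up to a
constant factor, for every $t$ between $\ln^3(1/\epsilon)$ and $1/\epsilon$.

\subsection{Truncated Random Walks}

Spielman and Teng~\cite{ST} approximate the walk by erasing small probabilities
after every step. The errors made in different steps add up. To end with accuracy
$\epsilon$, they therefore truncate at $\epsilon/t$, which allows a support of
volume $t/\epsilon$ in each of the $t$ steps. Their algorithm \texttt{Nibble}
searches these vectors for a cluster. To find one of conductance $\phi$ and
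volume at least $2^b$ in a graph with $m$ edges, it uses
$t=\Theta(\phi^{-2}\log^2 m)$ and accuracy $\Theta(1/(2^b\log m))$.

Andersen, Chung and Lang~\cite{ACL} replaced the walk by personalized PageRank,
which is an average of its steps. Their algorithm makes $O(1/\epsilon)$ queries
for every teleportation probability, and this is optimal; see Cui, Wei and
Yang~\cite{CWY}. Local algorithms for the walk itself and for the heat kernel,
under various measures of error, were given by Kloster and Gleich~\cite{KG},
Banerjee and Lofgren~\cite{BL}, Chung and Simpson~\cite{CS}, and Wang et
al.~\cite{AGP}. Their bounds grow at least polynomially with $t$. For the
problem studied here, we know of no earlier lower bound for randomized algorithms
that exceeds $\Omega(1/\epsilon)$.

Throughout the paper we write
\[
L=\ln(1/\epsilon),\qquad \ell=\ln t,\qquad K=\sqrt{\ell\,\ln(2L/\ell)} ,
\]
and assume that $\epsilon$ is smaller than a suitable absolute constant and that
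\begin{equation}\label{eqn:range}
L^3\le t\le 1/\epsilon .
\end{equation}
We prove that $\Theta(K/\epsilon)$ queries are necessary and sufficient. In this
range, $K=\Theta(\log\log(1/\epsilon))$ when $t$ is polylogarithmic in
$1/\epsilon$, and $K=\Theta(\sqrt{\log(1/\epsilon)})$ when $t$ is a fixed power
of $1/\epsilon$. We do not determine the complexity outside~\eqref{eqn:range}.
Our results concern the walk: they neither change the conductance guarantee of
\texttt{Nibble} nor limit algorithms that find clusters by other means.

\subsection{Focusing}

An algorithm that stops exploring must discard some probability. Even if it
discards very little at each vertex, the discarded pieces can later meet. Ignoring
degrees, the error at a vertex $y$ is the expected amount collected by a walk that
runs backwards in time from $y$. This amount is large if probability was discarded
at many places, each at just the moment when the backward walk passes by. We call
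a subgraph that arranges this a \emph{lens}.

Two things limit a lens. First, a lens whose volume exceeds a fixed power of $t$
can be found by sampling. So the backward walk in a lens that matters has entropy
$O(\ell)$. Second, the arrival of probability cannot be timed arbitrarily well,
which leaves the lens about $\ln(2L/\ell)$ useful scales of time. We show that a
scale in which the backward walk gains entropy $x$ multiplies the discarded
density by about $\sqrt{x}$. Dividing the entropy evenly among the scales gives
$K$. For the lower bound, we build a lens that attains this factor and is
attached to the rest of the graph at only $O(\ell)$ places. If many such lenses
are hidden in a graph, a frugal algorithm will miss one.

Timed arrivals of probability were used by Ornstein~\cite{Ornstein}, and later by
Tao~\cite{Tao}, to disprove maximal inequalities in $L^1$. Norris, Peres and
Zhai~\cite{NPZ} built graphs in which a hitting time is concentrated to relative
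accuracy $1/\sqrt{\log n}$, and proved that the maxima over time of the
probabilities of a walk on $n$ vertices sum to $O(\log n)$. Our trees of delays
are in the spirit of these examples, and Lemma~\ref{lem:scales} is a version of
their inequality for a restricted range of times.

\section{Random Walks and Queries}\label{sec:upper}

Let $G=(V,E)$ be a finite, undirected, unweighted graph with adjacency matrix $A$.
Self-loops are allowed, and each adds $1$ to the degree. We write $d(u)\ge1$ for
the degree of $u$ and $D$ for the diagonal matrix of degrees. A set $S$ has
volume $\mu(S)=\sum_{u\in S}d(u)$ and indicator vector $\chi_S$, and $D_S$ is the
diagonal matrix with diagonal $\chi_S$. The lazy walk from the seed $v$ has
distribution $p_s=M^s\chi_v$ after $s$ steps, where $M=(I+AD^{-1})/2$.

It is convenient to work with the densities $h_s=D^{-1}p_s$. These satisfy
$h_s=P^sh_0$ and $0\le h_s\le1$, where $P=M^T$ is the matrix of transition
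probabilities. Inner products and norms are weighted by degree:
\[
\ip fg=\sum_u d(u)f(u)\overline{g(u)},\qquad \|f\|_1=\sum_u d(u)|f(u)| .
\]
The operator $P$ is self-adjoint, fixes constants, and preserves the $1$-norm of
non-negative vectors.

A vertex has been \emph{seen} if it is the seed or the answer to an earlier query.
A \emph{local algorithm} may query the degree of a seen vertex, or any one entry of
its adjacency list. The vectors it outputs must be supported on seen vertices.

\subsection{The Algorithm \texttt{Soak}}

Instead of erasing small probabilities at every step, \texttt{Soak} lets each
vertex absorb a total density of $\delta$, after which that vertex passes on all
it receives. This is a form of the filling scheme of Chacon and
Ornstein~\cite{CO}, also known as the divisible sandpile~\cite{LP}. The algorithm
then searches for the places where the absorbed probability would have been
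focused. It recognizes them by running backward walks, as in the bidirectional
estimator of~\cite{BL}.

Let $a_s$ be the density absorbed at step $s$, with $a_s=0$ for $s<0$. For
$1\le T\le t$ and $0\le s\le T$, define
\begin{equation}\label{eqn:bar}
w_T=\left\lceil \frac{T\sqrt\ell}{L}\right\rceil,\qquad
\bar a^T_s=\frac1{w_T}\sum_{i=0}^{w_T-1}a_{s-i},\qquad
\bar e^T_s=\sum_{\sigma=0}^{s}P^\sigma\bar a^T_{s-\sigma}.
\end{equation}
The vector $\bar e^T_s$ is the error caused by absorption, averaged over a short
window of time. The \emph{heat} of a vertex is $H(y)=\max_{s,T}\bar e^T_s(y)$.

To \emph{test} $y$, we run $t^3$ independent lazy walks $X_0=y,X_1,\dots,X_t$. For
every pair $(s,T)$, we average $\sum_{\sigma\le s}\bar a^T_{s-\sigma}(X_\sigma)$
over these walks. The vertex \emph{passes} if some average is at least
$2\lambda$. The threshold $\lambda$ is set below, where $c_0$ is a sufficiently
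large absolute constant.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
$(r_0,\dots,r_t)=\mathtt{Soak}(G,v,t,\epsilon)$
\begin{enumerate}
\item Set $\lambda=\epsilon/5$, $\delta=\epsilon/(c_0K)$ and
$t'=\lceil(t+1)\ln(1/\delta)\rceil$.
\item Set $q_0=h_0$. For $s=0$ to $t'$, set
\[
a_s=\min\Big(q_s,\ \delta-\sum_{j<s}a_j\Big)\quad\text{and}\quad q_{s+1}=P(q_s-a_s).
\]
Let $U_1$ be the set of vertices at which $q_s>a_s$ for some $s\le t'$.
\item Draw $\lfloor1/(\delta t^7)\rfloor$ vertices independently, with
probabilities proportional to $d(u)\sum_sa_s(u)$, and test them. Whenever a vertex
passes, add it to the initially empty set $U_2$ and test its untested neighbors.
Give up if this calls for more than $2/(\delta t^7)$ tests, or would make
$\mu(U_2)>1/\delta$.
\item Set $U=U_1\cup U_2$, $r_0=D_U\chi_v$, and $r_s=D_UMr_{s-1}$ for $1\le s\le t$.
\end{enumerate}
\end{minipage}}
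\medskip

\begin{theorem}[\texttt{Soak}]\label{thm:soak}
Let $\epsilon$ be sufficiently small and let $t$ satisfy~\eqref{eqn:range}. On
every graph and seed, \texttt{Soak} has the following properties.
\begin{itemize}
\item[(S.1)] It is local, makes $O(K/\epsilon)$ queries, and performs
$O(tLK/\epsilon)$ arithmetic operations and table look-ups.
\item[(S.2)] With probability at least $1-\epsilon$, for all $s\le t$ and all $u$,
\[
p_s(u)-\epsilon\, d(u)\le r_s(u)\le p_s(u).
\]
\end{itemize}
\end{theorem}

\subsection{Two Inequalities about Random Walks}

The analysis uses two general estimates. Both follow from familiar methods, but we
need their exact logarithmic factors and so prove them in full. The first charges
the motion of a walk to its gain in entropy, an idea that appears, for example,
in~\cite{BDKY}.

\begin{lemma}[Maximum over Few Scales]\label{lem:scales}
Let $S\subseteq V$ be non-empty, let $x\ge1$, and let $b:V\to[0,1]$ satisfy
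$\|b\|_1\le x\mu(S)$. For all integers $1\le\sigma_0\le T$,
\[
\Big\langle b,\max_{\sigma_0\le\sigma\le T}P^\sigma\chi_S\Big\rangle
\le\mu(S)\left(1+16\sqrt{\ln(T/\sigma_0)\ln(2x)}\right).
\]
\end{lemma}

\begin{proof}
For a real vector $g$, let $\Var g=P(g^2)-(Pg)^2$. We have
$(\Var g)(u)=\frac12\sum_{w,w'}P(u,w)P(u,w')(g(w)-g(w'))^2$. Keeping only the terms
with $w=u$ or $w'=u$, and using $P(u,u)\ge1/2$, gives
\begin{equation}\label{eqn:lazy}
\sum_wP(u,w)(g(w)-g(u))^2\le2(\Var g)(u).
\end{equation}
Set $f_s=P^s\chi_S+1/x$ and
\[
F_s=\sum_{u,w}d(u)P(u,w)\big(\sqrt{f_s(u)}-\sqrt{f_s(w)}\big)^2 .
\]
Let $\Phi(z)=z\ln(xz)-z+1/x\ge0$. The inequality
$z\ln(z/c)-z+c\ge(\sqrt z-\sqrt c)^2$, applied with $c=(Pf_s)(u)$, shows that
$P\Phi(f_s)-\Phi(Pf_s)\ge\Var\sqrt{f_s}$ at every vertex $u$. Hence,
by~\eqref{eqn:lazy}, $F_s\le2\|\Phi(f_s)\|_1-2\|\Phi(f_{s+1})\|_1$, and
\begin{equation}\label{eqn:entropy}
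\sum_{s\ge0}F_s\le2\|\Phi(f_0)\|_1\le4\mu(S)\ln(2x).
\end{equation}

Fix $\sigma\ge1$ and let $Y_\sigma=\ip b{|f_\sigma-f_{\sigma+1}|}$. Put
$g=b\cdot\operatorname{sign}(f_\sigma-f_{\sigma+1})$ and $g_s=P^{\sigma-s}g$. For
every $0\le s\le\sigma$,
\[
Y_\sigma=\ip{g_s}{(I-P)f_s}
=\frac12\sum_{u,w}d(u)P(u,w)\big(g_s(u)-g_s(w)\big)\big(f_s(u)-f_s(w)\big).
\]
We bound $|f_s(u)-f_s(w)|$ by
$|\sqrt{f_s(u)}-\sqrt{f_s(w)}|\sqrt{2f_s(u)+2f_s(w)}$. The Cauchy--Schwarz
inequality and~\eqref{eqn:lazy} then give
$Y_\sigma^2\le2F_s\ip{f_s}{\Var g_s}$. The last factor telescopes, as it equals
$\ip{f_{s+1}}{g_s^2}-\ip{f_s}{g_{s-1}^2}$. So
\[
\sum_{s=0}^{\sigma}\ip{f_s}{\Var g_s}\le\ip{f_{\sigma+1}}{g^2}\le2\mu(S).
\]
Summing the bound on $Y_\sigma$ over $\sigma/2\le s\le\sigma$ and applying
Cauchy--Schwarz again, we get
$\sigma^2Y_\sigma^2\le16\mu(S)\sum_{\sigma/2\le s\le\sigma}F_s$. As
$\sum_{\sigma=s}^{2s}1/\sigma\le2$ for $s\ge1$, inequality~\eqref{eqn:entropy} yields
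\[
\sum_{\sigma\ge1}\sigma Y_\sigma^2\le128\,\mu(S)^2\ln(2x).
\]
The left side of the lemma is at most $\mu(S)+\sum_{\sigma=\sigma_0}^{T-1}Y_\sigma$.
We finish by Cauchy--Schwarz, using
$\sum_{\sigma=\sigma_0}^{T-1}1/\sigma\le2\ln(T/\sigma_0)$.
\end{proof}

The second estimate says that the walk changes slowly at a vertex of small
PageRank. Its proof uses the exponential weights of Davies~\cite{Davies}.

\begin{lemma}[Slow Change]\label{lem:slow}
Let $s\ge1$, $\gamma=s/(s+1)$ and $0<\eta\le1/e$. If
$(1-\gamma)\sum_{j\ge0}\gamma^jh_j(y)\le\eta$, then
\[
|h_{s+1}(y)-h_s(y)|=O\big(\eta\ln(1/\eta)/s\big).
\]
\end{lemma}

\begin{proof}
We may assume that $G$ is connected. Let $\alpha=\gamma/2\in[1/4,1/2)$,
$\beta=\alpha/(1-\alpha)$ and $Q=\beta D^{-1}A$, so that
$\gamma P=\alpha I+(1-\alpha)Q$. For a vertex $u$, let
$g_u=(I-Q)^{-1}\chi_u/d(u)$. Then $0<g_u\le1/(1-\beta)\le s+1$, and
\[
g_y(v)=g_v(y)=\frac{1-\gamma}{1-\beta}\sum_j\gamma^jh_j(y)\le\frac{\eta}{1-\beta}.
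\]
Set $\psi=\frac12\ln(g_v/g_y)$ and $\Delta_{uw}=\psi(w)-\psi(u)$. For a
non-negative vector $f$, we have
\[
e^{\Delta_{uw}}f(u)f(w)\le\frac{g_v(w)}{2g_v(u)}f(u)^2+\frac{g_y(u)}{2g_y(w)}f(w)^2 .
\]
Multiply by $\beta A(u,w)$ and sum, using
$\sum_w\beta A(u,w)g_v(w)=d(u)g_v(u)-\chi_v(u)$ and the same identity for $y$. By
symmetry, the result is
\begin{equation}\label{eqn:hardy}
\sum_{u,w}\beta A(u,w)\cosh(\Delta_{uw})f(u)f(w)
\le\ip ff-\frac{f(v)^2}{2g_v(v)}-\frac{f(y)^2}{2g_y(y)} .
\end{equation}

Let $\kappa=1/\sqrt{\ln(1/\eta)}\le1$ and $\theta=1/\sqrt{1+\kappa^2}$. Let $\Gamma$
be the boundary of the convex region
$\{\zeta:|\zeta|\le1,\ \re\zeta+\kappa|\im\zeta|\le1\}$. It consists of an arc and
two chords that meet at $1$, and it encloses the spectrum of $Q$. For
$\zeta\in\Gamma$, take $\omega=\bar\zeta$ on the arc and $\omega=1\mp i\kappa$ on
the chords, so that $\re(\omega\zeta)=1$, $|\re\omega|\le1$ and
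$|\omega|\le1/\theta$. For all real $\Delta$ and $\varphi$,
\begin{equation}\label{eqn:cosh}
\re\big(\omega\cosh(\theta\Delta+i\varphi)\big)
\le\sqrt{(\re\omega)^2+|\omega|^2\sinh^2(\theta\Delta)}\le\cosh\Delta ,
\end{equation}
because $|\sinh(\theta\Delta)|\le\theta|\sinh\Delta|$.

Let $Z_\zeta=(\zeta I-Q)^{-1}h_0$, $F=e^{-\theta\psi}Z_\zeta$ and
$\tilde Q=e^{-\theta\psi}Qe^{\theta\psi}$. Pairing the terms $(u,w)$ and $(w,u)$
gives
\[
\ip{\tilde QF}F=\sum_{u,w}\beta A(u,w)|F(u)||F(w)|
\cosh\big(\theta\Delta_{uw}+i\arg F(w)-i\arg F(u)\big).
\]
Since $(\zeta I-\tilde Q)F=e^{-\theta\psi(v)}h_0$, inequalities~\eqref{eqn:cosh}
and~\eqref{eqn:hardy} imply
\[
\frac{|F(v)|^2}{2g_v(v)}+\frac{|F(y)|^2}{2g_y(y)}
\le\re\big(\omega\ip{(\zeta I-\tilde Q)F}F\big)\le\sqrt2\,e^{-\theta\psi(v)}|F(v)| .
\]
Completing the square in $|F(v)|$, we find
$|F(y)|\le\sqrt2e^{-\theta\psi(v)}\sqrt{g_v(v)g_y(y)}$. Now
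$e^{\psi(y)-\psi(v)}=g_v(y)/\sqrt{g_v(v)g_y(y)}$ and $1-\theta\le\kappa^2/2$. So,
\begin{equation}\label{eqn:resolvent}
|Z_\zeta(y)|\le\sqrt2\,g_v(y)^\theta\big(g_v(v)g_y(y)\big)^{(1-\theta)/2}
\le\sqrt2\,(s+1)\eta^\theta=O(s\eta).
\end{equation}

Write $z=\alpha+(1-\alpha)\zeta$. By Cauchy's formula,
\[
\gamma^s(h_s-h_{s+1})=\frac1{2\pi i}\oint_\Gamma z^s(1-z/\gamma)Z_\zeta\,d\zeta .
\]
With $x=|1-\zeta|$, we have $|1-z/\gamma|\le2(x+1/s)$ and
\[
1-|z|^2=(1-\alpha)(1-|\zeta|^2)+\alpha(1-\alpha)x^2 .
\]
Each chord has length $x_0=2\kappa\theta\ge\kappa$. On the chords
$1-|\zeta|^2=x(x_0-x)$, and on the arc $x\ge x_0$. In both cases,
$1-|z|^2\ge\alpha(1-\alpha)x_0x\ge3\kappa x/16$. The length of $\Gamma$ within
distance $x$ of $1$ is $O(x)$. Therefore
\[
\oint_\Gamma|z|^s|1-z/\gamma|\,|d\zeta|=O\big(1/(\kappa s)^2\big).
\]
The lemma follows from~\eqref{eqn:resolvent} and $\gamma^s\ge1/e$.
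\end{proof}

\subsection{The Analysis of \texttt{Soak}}

The analysis has three steps. We first show that, outside $U_1$, the density of the
walk exceeds the heat by very little. We then show that hot vertices are rare, and
that the hottest lie in large connected groups. Finally, we show that sampling
finds these groups.

\subsection*{Step 1: Absorption}

For $W\subseteq V$, let $\mass(W)=\sum_{s\le t'}\ip{\chi_W}{a_s}$ be the
probability absorbed in $W$.

\begin{lemma}[Outside $U_1$]\label{lem:outside}
We have $\mass(V)\le1$ and $\mu(U_1)\le1/\delta$. For all $y\notin U_1$ and
$T\le t$,
\[
h_T(y)\le H(y)+\lambda .
\]
\end{lemma}

\begin{proof}
Let $e_s=\sum_{j\le s}P^{s-j}a_j$. By induction, $h_s=(q_s-a_s)+e_s$ for $s\le t'$.
Taking norms gives $\mass(V)\le1$. Every vertex of $U_1$ has absorbed density exactly
$\delta$, so $\mu(U_1)\le1/\delta$.

Let $y\notin U_1$, so that $h_s(y)=e_s(y)$ for all $s\le t'$. In particular,
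$h_0(y)\le\delta\le\lambda$. For $0<\gamma\le t/(t+1)$, the bound
$\sum_ja_j\le\delta$ gives
\[
(1-\gamma)\sum_{s\ge0}\gamma^sh_s(y)
\le(1-\gamma)\sum_{\sigma\ge0}\gamma^\sigma\Big(P^\sigma\sum_{j\le t'}a_j\Big)(y)+\gamma^{t'}
\le2\delta .
\]
By Lemma~\ref{lem:slow}, $|h_{s+1}(y)-h_s(y)|=O(\delta L/s)$ for $1\le s\le t$. For
$T\ge1$, the number $\bar e^T_T(y)$ is the average of $h_s(y)$ over
$T-w_T<s\le T$, and $w_T-1\le T\sqrt\ell/L\le T/2$. Hence
$h_T(y)\le\bar e^T_T(y)+O(\delta\sqrt\ell)$. The last term is at most $\lambda$ if
$c_0$ is large enough.
\end{proof}

\subsection*{Step 2: Hot vertices and their components}

Let $\bar e^{T,W}_s$ be the vector defined by~\eqref{eqn:bar} when every $a_j$ is
replaced by $D_Wa_j$.

\begin{lemma}[Average Error]\label{lem:average}
If $S\neq\emptyset$ and $\mass(W)\le\delta t^{10}\mu(S)$, then
$\ip{\chi_S}{\bar e^{T,W}_s}<\lambda\mu(S)$ for all pairs $(s,T)$.
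\end{lemma}

\begin{proof}
Let $\sigma_0=\lceil T\ell/L\rceil\le T$ and $b=\delta^{-1}D_W\sum_ja_j$. We have
$\bar a^T_j\le\delta/w_T$ and $\sum_jD_W\bar a^T_j\le\delta b$. We use the first
bound for $\sigma<\sigma_0$ and the second for $\sigma\ge\sigma_0$, obtaining
\[
\ip{\chi_S}{\bar e^{T,W}_s}=\sum_{\sigma\le s}\ip{P^\sigma\chi_S}{D_W\bar a^T_{s-\sigma}}
\le\frac{\delta\sigma_0}{w_T}\mu(S)
+\delta\Big\langle b,\max_{\sigma_0\le\sigma\le T}P^\sigma\chi_S\Big\rangle .
\]
Now $\sigma_0/w_T\le\sqrt\ell+1$ and $T/\sigma_0\le L/\ell$. By
Lemma~\ref{lem:scales} with $x=t^{10}$, the right side is $O(\delta K\mu(S))$. This
is less than $\lambda\mu(S)$ if $c_0$ is large enough.
\end{proof}

\begin{lemma}[Hot Vertices]\label{lem:hot}
The heat has the following properties.
\begin{itemize}
\item[(H.1)] The set $\{y:H(y)\ge\lambda\}$ has volume at most $1/(\delta t^7)$.
\item[(H.2)] Let $W$ be a connected component of the subgraph induced by
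$\{y:H(y)\ge3\lambda\}$. If $\mass(W)\le\delta t^8$, then $H\le4\lambda$ on $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:average} with $W=V$ and $S=\{y:\bar e^T_s(y)\ge\lambda\}$. As
$\mass(V)\le1$, it shows that $\mu(S)<1/(\delta t^{10})$. There are at most $t^3$
pairs $(s,T)$, which proves (H.1).

For (H.2), fix $T$ and let $f_s=\bar e^T_s-\bar e^{T,W}_s$, with $f_{-1}=0$. On $W$ we
have $f_s=Pf_{s-1}$. At a neighbor of $W$ that lies outside $W$, we have
$f_s\le H<3\lambda$. By induction on $s$, $f_s\le3\lambda$ on $W$.
Lemma~\ref{lem:average}, with $S$ a single vertex, gives $\bar e^{T,W}_s<\lambda$
everywhere. Adding the two bounds proves (H.2).
\end{proof}

\subsection*{Step 3: Sampling and testing}

\begin{lemma}[Search]\label{lem:search}
With probability at least $1-\epsilon$, \texttt{Soak} does not give up, and $U_2$
contains every vertex of heat greater than $4\lambda$.
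\end{lemma}

\begin{proof}
The quantity that a test of $y$ averages for the pair $(s,T)$ lies in
$[0,(t+1)\delta]$ and has expectation $\bar e^T_s(y)$. Call a test \emph{accurate}
if all its averages are within $\lambda$ of their expectations. As
$\delta\le\lambda$, Hoeffding's inequality shows that a test is inaccurate with
probability at most $2t^3e^{-t/2}$, regardless of the past.

At most $1/\delta$ of the components in (H.2) have mass greater than $\delta t^8$. If
there is one, then $\delta t^8\le1$, so at least $1/(2\delta t^7)$ vertices are
drawn. Each lands in a given such component with probability at least
$\delta t^8$, and so they all miss it with probability at most $e^{-t/2}$. Thus,
except with probability $O(t^3e^{-t/2}/\delta)$, every test is accurate and every
such component is hit. This probability is at most $\epsilon$, since $t\ge L^3$.

In this event, only vertices of heat at least $\lambda$ pass. By (H.1), they have
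volume at most $1/(\delta t^7)$, and hence at most that many neighbors. So the
algorithm does not give up. Every tested vertex of heat at least $3\lambda$ passes, so
$U_2$ contains each component that was hit. The lemma now follows from (H.2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soak}}

In the event of Lemma~\ref{lem:search}, Lemma~\ref{lem:outside} gives
$h_s\le5\lambda=\epsilon$ outside $U$ for all $s\le t$. Let
$f_s=D^{-1}(p_s-r_s)$. Outside $U$, we have $f_s=h_s$. On $U$, we have $f_0=0$ and
$f_s=Pf_{s-1}$. By induction, $0\le f_s\le\epsilon$ everywhere, which is (S.2).

Lines 2 and 4 need only the degree of $v$, the adjacency lists of the vertices in $U$,
and the degrees of their neighbors. As $\mu(U)\le2/\delta$, they make $O(1/\delta)$
queries and perform $O(t'/\delta)$ operations. A test makes $O(t^4)$ queries and
performs $O(t^7)$ operations, so all tests together cost $O(1/\delta)$. This proves
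(S.1). \qed

\section{A Matching Lower Bound}\label{sec:lower}

In this section, we show that the number of queries made by \texttt{Soak} is optimal,
even for an algorithm that is asked about only one step and may err in either
direction.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a constant $c>0$ for which the following holds. Let $\epsilon$ be
sufficiently small and let $t$ satisfy~\eqref{eqn:range}. There is a distribution on
simple graphs with a seed $v$, on which every randomized local algorithm that makes
at most $cK/\epsilon$ queries has probability at most $1/10$ of outputting a vector $r$
such that
\[
|r(u)-p_t(u)|\le\epsilon\,d(u)\qquad\text{for all }u.
\]
\end{theorem}

Our graphs deliver probability at prescribed times to a great many stars of different
sizes. A lens strings a few of these stars together, from small to large, by paths of
decreasing length. The decreasing lengths make the backward walk move along the lens at
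a predictable speed. They do so while touching each star in only two places, which is
what makes the lens hard to find.

\subsection{The Graphs}

We use three constants. A large power of two $c_1$ is chosen in Lemma~\ref{lem:lens},
and $c_2$ is chosen in Lemma~\ref{lem:pulse}. Then $c_3$ is taken small in terms of
both, and finally $\epsilon$ is taken small. The notation $o(1)$ refers to
$\epsilon\to0$, and so to $t\to\infty$. Set
\begin{align*}
R&=\lceil(c_3^2/2)\ln(2L/\ell)\rceil &&\text{(the number of time scales)},\\
B&=\text{the largest power of two at most }c_3\sqrt{\ell/R} &&\text{(bands per scale)},\\
n&=c_1B &&\text{(stars per band of a lens)},\\
N&=2nBR &&\text{(the number of classes of stars)}.
\end{align*}
Since $\ell\ge3\ln L$, we have $R\le c_3^2\ell$ and so $B\ge1$. We also have
$N\le2c_1c_3^2\ell$ and $2^R\le3\sqrt{L/\ell}$. Consequently,
\begin{equation}\label{eqn:params}
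BR=\Omega(K),\qquad B2^R\le3c_3\sqrt L,\qquad 8^{N+1}\le t^{1/100}.
\end{equation}

There are $BR$ \emph{bands}. Band $j$ owns the \emph{classes} $2n(j-1)+1,\dots,2nj$. Its
\emph{pace} $\tau_j$ and its \emph{due time} $\Theta_j$ are
\[
\tau_j=2^{\lfloor(j-1)/B\rfloor}\,\frac{t}{4nB2^R},\qquad
\Theta_j=n(\tau_1+\dots+\tau_{j-1})+n\tau_j/2 .
\]
Note that $\Theta_j\le t/4$, and that $\tau_1\ge t^{5/6}/(12\ell)$
by~\eqref{eqn:range}. Finally, set
\[
b=\lceil t^{4/5}\rceil,\qquad q=\lceil t^{1/4}\rceil,\qquad W=8^{N+1}b,\qquad X=NJW,
\]
where $J$ is the largest power of two for which $X\le BR/(1000\epsilon)$. As
$t\le1/\epsilon$,
\begin{equation}\label{eqn:J}
X=\Omega(K/\epsilon),\qquad J\ge\epsilon^{-0.18},\qquad L/4\le\log_2(2nJ)\le2L .
\end{equation}

A \emph{star} of size $k$ is a \emph{center} joined to $k$ \emph{tips}. A star of class
$i$ has size $8^ib$. To \emph{stretch} an edge by $k$ is to replace it by a path of $k$
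edges.

\paragraph{The base graph.}
For each band $j$, take a complete binary tree with $2nJ$ leaves, called \emph{gates},
and join its root to the seed $v$. Stretch this edge and all edges of the tree by an
integer $\xi_j\ge q$, to be chosen in Lemma~\ref{lem:pulse}. Assign $J$ of the gates to
each class of the band.

Make each gate of class $i$ the root of a further complete binary tree, which has
$8^{N+1-i}$ leaves and whose edges are stretched by $q$. Make each of these leaves the
center of a star of class $i$. There are then $W$ tips below each of the $NJ$ gates, and
$X$ tips in all. Divide the gates into $J$ \emph{blocks}, each containing one gate of
every class.

\paragraph{Lenses.}
A \emph{pattern} selects $n$ of the $2n$ classes of each band, and declares each band
\emph{real} or \emph{dummy}. There are at most $4^N$ patterns.

A \emph{lens} with a given pattern, in a given block, has one star for each selected
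class. In a real band, this is one of the stars below the block's gate of that class. In
a dummy band, it is a new star of that class. The lens also has a new star of size $b$,
whose center $z_0$ is its \emph{focus}. Let $z_0,z_1,\dots,z_{nBR}$ be the centers in
increasing order of size.

Let $S_i$ be the total size of the stars centered at $z_0,\dots,z_{i-1}$, and let
$\tau(i)$ be the pace of the band of $z_i$. Set
\[
\rho_i=\lceil\tau(i)/(4S_i)\rceil .
\]
We join a tip of $z_{i-1}$ to a tip of $z_i$ by a new path of $\rho_i-2$ edges, using no
tip twice. The resulting path of length $\rho_i$ from $z_{i-1}$ to $z_i$ is the $i$th
\emph{link}. We have $b\le S_i\le4t^{0.81}$, $S_{i+1}\ge8S_i$ and
$\tau(i+1)\le2\tau(i)$. Hence
\begin{equation}\label{eqn:rho}
t^{1/50}\le\rho_i\le t^{1/5}\qquad\text{and}\qquad\rho_{i+1}\le\rho_i/3 .
\end{equation}
A lens is \emph{strong} if at least half of its bands are real.

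\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
$G=\mathtt{RandomLenses}(t,\epsilon)$

Start with the base graph. Independently for each block, with probability $1/2$, do the
following.
\begin{enumerate}
\item Choose a pattern uniformly at random.
\item For each selected class of a real band, choose a uniformly random star of that class
in the block, and a uniformly random ordered pair of distinct tips of that star.
\item Add the lens on these stars, using the chosen tips for its links.
\end{enumerate}
\end{minipage}}

\subsection{The Analysis of a Lens}

We follow the walk forwards from the seed to the stars, and backwards from the focus to the
stars. We then join the two halves. Every statement in this subsection holds for every
graph that \texttt{RandomLenses} can produce.

\subsection*{Step 1: From the seed to the stars}

We use the following standard facts. Suppose that the lazy walk starts at a vertex whose
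edges have all been stretched by $k$. The time it takes to reach distance $k$ has mean
$2k^2$ and variance $O(k^4)$. The law of this time does not depend on the number of edges.
The edge along which the walk leaves is uniform, and is independent of the time.

\begin{lemma}[Arrival at the Gates]\label{lem:pulse}
There is an absolute constant $c_2$ such that the lengths $\xi_j\ge q$ can be chosen with
the following property. For each band $j$, there is a non-negative sequence $\nu_j$ with
$\sum_s\nu_j(s)\ge1/8$, supported within distance $c_2t/\sqrt L$ of $t-\Theta_j$. For each
gate $g$ of the band, the probability that the walk from $v$ first reaches a gate at time
$s$, and does so at $g$, is at least $\nu_j(s)/(NJ)$.
\end{lemma}

\begin{proof}
First delete all bands but $j$, and record the depth of the walk each time it moves to a
different vertex of the unstretched tree. This depth increases with probability $2/3$,
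except at $v$, where it always increases. The number of such moves before a gate is reached
is a sum of $1+\log_2(2nJ)$ independent passage times with uniformly exponential tails.
By~\eqref{eqn:J}, it has mean $\bar m=\Theta(L)$, which is the same for all bands, and
variance $O(L)$. So the time to reach a gate has mean $2\xi_j^2\bar m$ and variance
$O(\xi_j^4L)$.

Let $\xi_j$ be the largest integer with $2\xi_j^2\bar m\le t-\Theta_j$. These integers are
$\Theta(\sqrt{t/L})$, are at least $q$, and are within a factor $2$ of one another. The mean
time differs from $t-\Theta_j$ by $O(\sqrt{tL})=O(t/L)$, and the standard deviation is
$O(t/\sqrt L)$. By Chebyshev's inequality, for a suitable $c_2$, the time lies in the stated
window with probability at least $7/8$.

Let $\xi=\min_j\xi_j$. After first reaching distance $\xi$ from $v$, the walk reaches the root
before $v$ with probability at least $1/2$. From the root, it reaches a gate before $v$ with
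probability at least $1/2$. For $s$ in the window, let $\nu_j(s)$ be the probability that both
events happen and that the first gate is reached at time $s$. Then
$\sum_s\nu_j(s)\ge1/4-1/8$.

Now restore the other bands. The time to reach distance $\xi$ has the same law as before.
Independently of that time, the walk is then in band $j$ with probability $1/(BR)$, and it
behaves as before until it returns to $v$. By symmetry, the $2nJ$ gates of the band are equally
likely. As $2nJ\cdot BR=NJ$, the lemma follows.
\end{proof}

\begin{lemma}[From a Gate to a Star]\label{lem:gate}
Let $t_0=\lceil t^{3/5}\rceil$. If $z$ is a center below the gate $g$, then
$P^{t_0}(g,z)/d(z)\ge1/(10W)$.
\end{lemma}

\begin{proof}
Let $i$ be the class of $g$. With probability at least $1/2$, the walk from $g$ reaches a center
below $g$ before it reaches the vertex at distance $q$ above $g$. The expected time until one of
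these happens is $O(Nq^2)=o(t_0)$. By symmetry, with probability at least
$(1/2-o(1))8^{-(N+1-i)}$, the first center reached is $z$, and it is reached before time $t_0$.

The walk then stays at $z$ and its tips of degree one until time $t_0-1$, except with probability
$O(t_0/b)=o(1)$. From any of these vertices, the next step ends at $z$ with probability $1/2$.
Thus $P^{t_0}(g,z)\ge8^{-(N+1-i)}/5$, while $d(z)\le2\cdot8^ib$.
\end{proof}

\subsection*{Step 2: From the focus to the stars}

\begin{lemma}[Punctuality]\label{lem:lens}
Let $c_1$ be a sufficiently large absolute constant, and let $Z_j$ be the set of the $n$ centers
of a lens that belong to band $j$. If $|\sigma-\Theta_j|\le n\tau_j/8$, then
\[
\sum_{z\in Z_j}P^\sigma(z_0,z)\ge1/4 .
\]
\end{lemma}

\begin{proof}
Call the path of length $q$ above a center of a real band its \emph{stub}. Let $Y$ be the tree
formed by the stars, links and stubs of the lens. The walks from $z_0$ in $G$ and in $Y$ can be
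coupled to agree until they reach the far end of a stub. In $t$ steps, the expected number of
moves from a center into a stub is at most $t/b$. After such a move, the walk reaches the far end
before returning with probability $1/q$. So the coupling fails with probability at most
$t/(bq)=o(1)$, and we may work in $Y$.

Let $T_i$ be the hitting time of $z_i$. The increments $T_i-T_{i-1}$ are independent. In a tree,
the lazy walk takes $4k+2$ steps on average to cross an edge that has $k$ edges behind it. Behind
the $i$th link there are $S_i+O(Nq)$ edges. So, by~\eqref{eqn:rho},
\begin{equation}\label{eqn:mean}
\E[T_i-T_{i-1}]=4\rho_i\big(S_i+O(Nq)\big)+2\rho_i^2=\tau(i)\big(1+O(t^{-1/50})\big).
\end{equation}

To bound the second moment, let $\mathcal G(u)$ be the expected number of visits to $u$ by the walk
from $z_{i-1}$ before it hits $z_i$. By reversibility, $\mathcal G(u)/d(u)$ is largest at
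$u=z_{i-1}$, where it equals twice the resistance $\rho_i$ of the link. The Markov property gives
\[
\E\big[(T_i-T_{i-1})^2\big]\le2\sum_u\mathcal G(u)\,\E_u[T_i]
\le4\rho_i\sum_ud(u)\,\E_u[T_i],
\]
where $u$ ranges over the component of $Y-z_i$ that contains $z_{i-1}$. For $k\ge1$, group together
the star of $z_{i-k}$, its stub, and the link that follows it. This group has volume
$O(8^{-k}S_i)$. By~\eqref{eqn:mean}, and because $q^2\le\tau_1$ and the paces are non-decreasing,
each of its vertices has $\E_u[T_i]=O(k\tau(i))$. Summing over $k$, we find
\begin{equation}\label{eqn:second}
\E\big[(T_i-T_{i-1})^2\big]=O(\rho_iS_i\tau(i))=O(\tau(i)^2),
\end{equation}
with an absolute implied constant.

Let $k=(j-1)n$, so that $Z_j=\{z_{k+1},\dots,z_{k+n}\}$. By~\eqref{eqn:mean},
\[
\E[T_{k+n/4}]=\Theta_j-n\tau_j/4+o(\tau_j),\qquad
\E[T_{k+n}]=\Theta_j+n\tau_j/2+o(\tau_j).
\]
The pace doubles after every $B$ bands. So, by~\eqref{eqn:second}, both times have variance
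$O(nB\tau_j^2)=O(n^2\tau_j^2/c_1)$. Chebyshev's inequality now gives
$T_{k+n/4}\le\sigma-1<T_{k+n}$, except with probability $O(1/c_1)$. By~\eqref{eqn:rho}, the
probability that the walk from $z_{k+n/4}$ reaches $z_k$ before $z_{k+n}$ is
\[
\frac{\rho_{k+n/4+1}+\dots+\rho_{k+n}}{\rho_{k+1}+\dots+\rho_{k+n}}\le3^{-n/4}\le3^{-c_1/4}.
\]
By reversibility, the walk is at a given vertex $u$ at a given time with probability at most
$d(u)/d(z_0)$. So the probability that it is at a non-center vertex of a link or a stub at time
$\sigma-1$ is $O(Nq/b)=o(1)$.

For large $c_1$, it follows that with probability at least $3/4$ the walk is, at time $\sigma-1$,
either in $Z_j$ or at a tip of degree one adjacent to $Z_j$. Its next step then ends in $Z_j$ with
probability $1/2$. In $G$, the probability in question is therefore at least $3/8-o(1)$.
\end{proof}

\subsection*{Step 3: The density at the focus}

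\begin{lemma}[Focusing]\label{lem:focus}
The focus $z_0$ of a strong lens satisfies $p_t(z_0)>\epsilon\,d(z_0)$.
\end{lemma}

\begin{proof}
Classify the walks from $v$ by the first gate they reach, the time $s$ at which they reach it, and
their position $z$ at time $s+t_0$. We keep only the walks for which $z$ is a center of a real band
of the lens and the gate is the one above $z$. By reversibility,
$P^\sigma(z,z_0)/d(z_0)=P^\sigma(z_0,z)/d(z)$. So Lemmas~\ref{lem:pulse} and~\ref{lem:gate} give
\[
\frac{p_t(z_0)}{d(z_0)}\ge\sum_{j\text{ real}}\ \sum_s\frac{\nu_j(s)}{NJ}\cdot\frac1{10W}
\sum_{z\in Z_j}P^{t-s-t_0}(z_0,z).
\]
If $\nu_j(s)>0$ and $c_3$ is small enough, then~\eqref{eqn:params} implies
\[
|t-s-t_0-\Theta_j|\le\frac{(c_2+1)t}{\sqrt L}\le\frac t{32B2^R}=\frac{n\tau_1}8 .
\]
Thus Lemma~\ref{lem:lens} applies to every term, and
\[
\frac{p_t(z_0)}{d(z_0)}\ge\frac{BR}2\cdot\frac18\cdot\frac1{10X}\cdot\frac14
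=\frac{BR}{640X}>\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $G=\mathtt{RandomLenses}(t,\epsilon)$, where the new vertices of different blocks take their
names from fixed disjoint sets. This graph is simple. Consider an algorithm that makes at most
$X/64$ queries. By~\eqref{eqn:J}, it suffices to show that it succeeds with probability $o(1)$. By
averaging over its random choices, we may assume that it is deterministic. By
Lemma~\ref{lem:focus}, it fails unless it sees the focus of every strong lens.

The only vertices of the base graph whose degrees or adjacency lists depend on the lenses are the
tips that lie on links. As soon as the algorithm makes a query at such a tip, we \emph{reveal} the
whole lens of that block to it. It cannot see a focus in a block that has not been revealed.

A graph is consistent with the final transcript if and only if each block separately satisfies a
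condition. A revealed block must contain the lens that was shown. An unrevealed block must have no
link through a queried tip. Hence the blocks remain independent when we condition on the transcript.

Call a block \emph{light} if at most $NW/16$ of its tips were queried. At most $J/4$ blocks are not
light. Consider a block that is light and unrevealed, and call a class \emph{spoiled} if more than
$W/4$ of its tips in this block were queried. At most $N/4$ classes are spoiled. So at least half of
the bands own at least $n$ unspoiled classes. Fix a pattern in which exactly these bands are real,
and in which only unspoiled classes are selected from them.

Before conditioning, the block receives a lens with this pattern with probability at least
$4^{-N}/2$. In each selected class of a real band, both chosen tips are uniformly distributed over
the $W$ tips of the class. They therefore both avoid the queried tips with probability at least
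$1/2$, independently of the other classes. So, with probability at least
\[
\tfrac12\cdot4^{-N}\cdot2^{-N}\ge t^{-1/100},
\]
the block receives a strong lens that is consistent with the transcript. Conditioning on consistency
can only increase this probability.

With probability $1-o(1)$, at least $J/3$ blocks contain no lens, and then at least $J/12$ blocks are
light and unrevealed. Given any transcript with that many light, unrevealed blocks, the probability
that none of them contains a strong lens is at most
\[
\big(1-t^{-1/100}\big)^{J/12}=o(1),
\]
because $J\ge t^{0.18}$. So, with probability $1-o(1)$, the algorithm misses the focus of a strong
lens. \qed

\begin{thebibliography}{BDKY15}

\bibitem[ACL06]{ACL}
R.~Andersen, F.~Chung, and K.~Lang.
Local graph partitioning using PageRank vectors.
In \emph{Proceedings of FOCS}, 2006.

\bibitem[BDKY15]{BDKY}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin.
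Disorder, entropy and harmonic functions.
\emph{Annals of Probability}, 43, 2015.

\bibitem[BL15]{BL}
S.~Banerjee and P.~Lofgren.
Fast bidirectional probability estimation in Markov models.
In \emph{Proceedings of NIPS}, 2015.

\bibitem[CO60]{CO}
R.~V. Chacon and D.~S. Ornstein.
A general ergodic theorem.
\emph{Illinois Journal of Mathematics}, 4, 1960.

\bibitem[CS18]{CS}
F.~Chung and O.~Simpson.
Computing heat kernel pagerank and a local clustering algorithm.
\emph{European Journal of Combinatorics}, 68, 2018.

\bibitem[CWY26]{CWY}
G.~Cui, Z.~Wei, and M.~Yang.
Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective
resistance. arXiv:2609.12076, 2026.

\bibitem[Dav87]{Davies}
E.~B. Davies.
Explicit constants for Gaussian upper bounds on heat kernels.
\emph{American Journal of Mathematics}, 109, 1987.

\bibitem[KG14]{KG}
K.~Kloster and D.~F. Gleich.
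Heat kernel based community detection.
In \emph{Proceedings of KDD}, 2014.

\bibitem[LP09]{LP}
L.~Levine and Y.~Peres.
Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile.
\emph{Potential Analysis}, 30, 2009.

\bibitem[NPZ14]{NPZ}
J.~Norris, Y.~Peres, and A.~Zhai.
Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

\bibitem[Orn68]{Ornstein}
D.~Ornstein.
On the pointwise behavior of iterates of a self-adjoint operator.
\emph{Journal of Mathematics and Mechanics}, 18, 1968.

\bibitem[ST08]{ST}
D.~A. Spielman and S.-H. Teng.
A local clustering algorithm for massive graphs and its application to nearly-linear time graph
partitioning. arXiv:0809.3232, 2008.

\bibitem[Tao15]{Tao}
T.~Tao.
Failure of the $L^1$ pointwise and maximal ergodic theorems for the free group.
arXiv:1505.04725, 2015.

\bibitem[WHW$^+$21]{AGP}
H.~Wang, M.~He, Z.~Wei, S.~Wang, Y.~Yuan, X.~Du, and J.-R. Wen.
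Approximate graph propagation.
In \emph{Proceedings of KDD}, 2021.

\end{thebibliography}

\end{document}
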